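# Network Simplex Pivots in $o(\sqrt m)$ Time for Polynomially Bounded Integer Costs

Claude

*Autonomous unpublished manuscript*

Eppstein showed that a network simplex pivot under Dantzig's rule can be selected and performed in $O(\sqrt m)$ time in a network with $m$ arcs. For every network whose costs are polynomially bounded integers, we reduce this to $O(\sqrt m\,(\log\log m)^3/\log^{1/8}m)$ expected amortized time on a randomized word RAM, after $m^{1+o(1)}$ preprocessing. Every pivot is legal, and each one obeys Dantzig's rule with high probability. Under the same assumptions, we obtain $O(n(\log\log n)^3/\log^{1/4}n)$ per pivot in $n$-vertex networks without parallel arcs, after $n^{2+o(1)}$ preprocessing. The same time bounds hold for executing a dual pivot, which is correct with high probability.

Keywords: network simplex; Dantzig's rule; dynamic data structures; word RAM

## 1. INTRODUCTION

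Dantzig's pivot rule asks for the arc of most negative reduced cost. A single pivot can change a constant fraction of all reduced costs, so the rule appears to need a pass over the whole network at every step. Eppstein [11] avoided this by clustering the basis tree, and obtained a bound of $O(\sqrt m)$ per pivot. To our knowledge, no better bound for general networks has been given since. In this paper, we show that $\sqrt m$ can be beaten when the costs are polynomially bounded integers.

### 1.1. Time per Pivot

We recall the setting briefly; see [1] for a full account. A *basis* divides the arcs of a connected network into a spanning tree $T$, a set $L$ of empty arcs, and a set $U$ of saturated arcs. Each arc gives two *residual arcs*: itself, and its reversal with negated cost. A residual arc is *available* if it is the forward copy of an arc in $L$ or the reversal of an arc in $U$.

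Let $\pi(v)$ be the cost of the tree path from a fixed root to $v$. The *reduced cost* of a residual arc from $u$ to $v$ with cost $c$ is $c+\pi(u)-\pi(v)$. This is the cost of the cycle that the arc closes in $T$. A legal pivot takes an available arc of negative reduced cost, pushes flow around its cycle, and removes a blocking arc. Dantzig's rule takes an available arc of least reduced cost. Dynamic trees [19] find the blocking arc and update the flow in logarithmic time, so the expense lies in choosing the entering arc.

Eppstein's solution [11] is based on Frederickson's two-dimensional topology trees [13]. Xu and Ding [21] gave a different structure for optimal transport, with expected time $O(n)$ per pivot on $n$ vertices, which matches Eppstein's bound on dense networks. Logarithmic time per pivot is known for certain specially designed rules [14, 20], but not for Dantzig's rule.

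Several related matrix problems have faster algorithms. Larsen and Williams [16] saved a superpolylogarithmic factor in online Boolean matrix-vector multiplication, and Cairo et al. [8] a logarithmic factor in its $(\max,+)$ version. Recent data structures for products of two given matrices have led to truly subcubic min-plus multiplication [3, 4]. These methods obtain their savings on entire products, and we do not know how to apply them to pivots. Each pivot must be finished before the next is known, and pivots continually regroup the vertices, so that the matrix of costs between clusters does not stay fixed.

### 1.2. New Results

We use a word RAM with $\Theta(\log m)$-bit words, the usual arithmetic and bitwise operations, and a source of random words. Costs are integers of absolute value $m^{O(1)}$. Capacities and flows are unrestricted, provided that they can be added, subtracted, and compared in constant time.

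Our main result, Theorem 1, is that the first $q$ pivots of Dantzig's rule can be carried out in expected time
$$m^{1+o(1)}+O\!\left(q\cdot\frac{\sqrt m\,(\log\log m)^3}{\log^{1/8}m}\right).$$
For any fixed $\gamma$, each pivot departs from Dantzig's rule with probability at most $m^{-\gamma}$, and even then it is legal. Theorem 2 gives a larger saving for dense networks, and Theorem 3 treats the dual algorithm.

The saving is less than a logarithmic factor, and we make no claim of practicality.$^1$ Eppstein's bound is deterministic, holds in the worst case, and allows real costs; ours has none of these three properties. It does apply to every network topology and every starting basis.

The plan is to enlarge the clusters by a factor of $\sqrt g$, for a slowly growing $g$. The structure built on the clusters then costs only $O(\sqrt{m/g})$ per pivot. However, a cluster that is cut has $\sqrt{mg}$ arcs to be reexamined, so we must examine about $g$ arcs per unit of time. Ordinary word packing cannot do this, because each reduced cost already fills a constant fraction of a word. We proceed in three steps.

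1. We compare reduced costs with thresholds using a few short hash values, which tables supply for $g$ arcs at once (Section 3).
2. Such short hash values often err. We show how to detect the errors in bulk, for a batch of clusters, without reading most of the reduced costs (Section 4).
3. We postpone the repair of clusters until there are enough to form a batch, and use a coarser structure in the meantime (Section 5).

The components have well-known sources. Binary search on hashed prefixes comes from Nisan's protocol for threshold functions [18] and is related to signature sorting [5]. Checking many unreliable equality tests together is an idea of Feder et al. [12]. We also use table lookup [6], packed merging [2], product parity codes [10], summation by repeated patterns as in the mailman algorithm [17], random sampling [9], and the logarithmic method [7]. Our contribution is the way these are combined, and in particular the bulk check of Section 4.

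## 2. CLUSTERING

It is convenient to work with lists instead of trees. Section 6 explains how a basis becomes a pair of lists.

**Definition 1.** *A* list matrix *consists of a list of rows, a list of columns, and a set of entries, at most one in each position. Rows and columns are both called* lines. *Each row $x$ has an integer weight $a(x)$, each column $y$ has an integer weight $b(y)$, and each entry $p$ has an integer* base *$z(p)$. The* value *of an entry $p$ in row $x$ and column $y$ is $z(p)+a(x)+b(y)$. The matrix is* simple *if each line contains exactly one entry.*

We consider three operations. A *move* removes an interval from one list and reinserts it elsewhere in that list. A *shift* adds an integer to all weights in an interval. A *query* reports an entry of least value. A move or shift *cuts* its list in at most three places: the ends of the interval and the destination.

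**Definition 2.** *A* partition of order $h$ *divides a list into intervals, called* clusters, *such that each cluster has at most $h$ lines and any two adjacent clusters together have more than $h$.*

A list of length $N$ has at most $2N/h+1$ clusters. To perform an operation, we split clusters at its cuts, so that it acts on whole clusters. This creates $O(1)$ adjacent pairs violating the definition. Merging such a pair reduces the number of violating pairs. Thus, after any $j$ operations, $O(j)$ merges restore the partition.

Given partitions of both lists into intervals, a *cell* is the set of entries common to a row interval and a column interval. The *contraction* is the list matrix with a line for each interval and an entry for each nonempty cell. This entry points to a least entry of the cell and has the same value. Moves and shifts of whole intervals can be applied directly to the contraction, since they preserve the order of values within each cell.

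The following lemma is the bound of [11, 13] in list form. We include a proof because we cannot afford to lose a logarithmic factor.

**Lemma 1.** *(a) A list matrix with at most $N$ rows and $N$ columns can be built in $O(N^2)$ time and maintained in $O(N)$ time per move, shift, query, or insertion or deletion of a line with its entries.*

*(b) A simple list matrix with $M$ entries can be built in $O(M)$ time and maintained in $O(\sqrt M)$ time per move, shift, or query.*

**Proof.** For (a), store all weights and entries explicitly. Keep partitions of constant order $h$, and maintain the contraction recursively, using brute force when $N\le h$. When clusters are split or merged, delete their lines from the contraction and insert the new lines, whose entries are found in $O(hN)$ time. One operation causes at most $c$ operations on the contraction, where $c$ does not depend on $h$. The time satisfies $f(N)\le c\,f(3N/h)+O(hN)$, which gives $f(N)=O(N)$ for $h=6c$. The structure is built by insertions.

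For (b), use partitions of order $\lceil\sqrt M\rceil$, store each weight relative to its cluster, and apply (a) to the contraction. A new cluster contains $O(\sqrt M)$ entries, so its line in the contraction is found in $O(\sqrt M)$ time. ∎

## 3. PACKED COMPARISONS

Fix powers of two $s$ and $t$ and a power of four $g$. In the application, $s$ will be about $\sqrt m$, and we assume that it exceeds a suitable constant. An integer is *short* if its absolute value is $s^{O(1)}$. From now on, all bases and weights are short, with a bound known in advance.

**Definition 3.** *A list matrix has* spread $t$ *if it has at most $st$ rows and at most $st$ columns, and each line contains at most $s/t$ entries.*

In this section and the next, we consider a matrix of spread $t$. Put $\lambda=\log_2 s$, $\mu=\lceil\log_2\lambda\rceil$, and $d=\mu+\log_2t$, and assume that
$$g^2d^2\mu\le\lambda. \tag{1}$$
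For a sufficiently large integer constant $C$, let
$$K=gt^2,\qquad h=t\sqrt g,\qquad R=2^{Cgd},\qquad k=R^{2\mu}.$$
The numbers $\lambda,g,t,K,h$ are all $2^{O(d)}$. Since $\log_2k=2Cgd\mu$, condition (1) gives
$$2^{O(gd)}=k^{o(1)},\qquad k^{O(g)}=s^{o(1)},\qquad \frac{d\log k}{\lambda}=O(1/g). \tag{2}$$

A function of at most $3\lambda/4$ bits that is computable in $\lambda^{O(1)}$ time can be tabulated in $O(s)$ time. We use such tables for routine manipulations without further comment. A *record* is a string of $O(\log k)$ bits. By (2), $g$ records occupy $o(\lambda)$ bits, so they can be processed together in constant time. Likewise, one random word lets us sample from $g$ objects independently with probability $2^j/g$, for $0\le j\le\log_2g$. The chosen objects can be listed in constant time each.

Number the columns once and for all, and divide them into *blocks* of $K$ consecutive numbers. Blocks are unrelated to the changing order of the list. Divide the entries common to a row and a block, in order of column number, into as few *packets* of at most $g$ entries as possible. A row has at most $s/(tg)+\lceil st/K\rceil=O(s/(tg))$ packets.

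A *snapshot* records the weights of all lines at some moment. It also records two partitions of each list: one of order $h$, whose parts are clusters, and one into at most $k^4$ intervals, called *classes*. Each list has $O(s/\sqrt g)$ clusters.

**Definition 4.** *A* row task *consists of one row, whose entries are divided into cells by the column classes. Its* size *is $\Lambda=s/(tg)$. A* batch task *consists of at most $k$ row clusters, whose entries are divided into cells by the row and column clusters. Its size is $\Lambda=ks/\sqrt g$. In both cases, values are computed from the weights in the snapshot.*

Either kind of task has $O(\Lambda)$ packets, $O(\Lambda)$ cells, and $O(g\Lambda)$ entries. The value and cell of any one entry can be found in constant time.

Let $W$ be a short power of two exceeding three times the absolute value of every base and weight. In a *marking step*, we are given a task and an integer threshold $\tau\in[-W,W]$ for each cell. We must produce, for each packet, a bit mask showing which entries have value less than their cell's threshold.

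### 3.1. Certificates

For an entry $p$ in row $x$ and column $y$, with threshold $\tau$, put
$$w_1=z(p)-W,\qquad w_2=a(x),\qquad w_3=b(y),\qquad w_4=W-\tau.$$
For each *scale* $i$ from $0$ to $I=\log_2W+2$, define
$$S_p(i)=\sum_{j=1}^4\lfloor w_j/2^i\rfloor .$$
The entry should be marked exactly when $S_p(0)<0$. We have
$$2^iS_p(i)\le S_p(0)<2^i\,(S_p(i)+4),\qquad 0\le S_p(i)-2S_p(i+1)\le4. \tag{3}$$

A *certificate* is a pair $(i,\sigma)$ with $-6\le\sigma\le2$, such that $i=0$ or $\sigma\notin\{-3,-2,-1\}$. It is *valid* for $p$ if $S_p(i)=\sigma$. By (3), an entry with a valid certificate should be marked if and only if $\sigma<0$.

Call scale $i$ *undecided* if $S_p(i)\in\{-3,-2,-1\}$, and *decided* otherwise. Scale $I$ is undecided, because $w_1<0\le w_4$ and all $|w_j|<2^I$. Regard $-1$ as a decided scale. Binary search, always keeping a decided lower end and an undecided upper end, finds in $O(\mu)$ steps a decided $i$ with $i+1$ undecided. If $i=-1$, then $(0,S_p(0))$ is a valid certificate. Otherwise, (3) shows that $(i,S_p(i))$ is one.

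We perform this search modulo a prime $P$, chosen uniformly from the primes in $[k^4,2k^4]$. A scale is treated as undecided if $S_p(i)$ is congruent to $-3$, $-2$, or $-1$. At the end, $\sigma$ is the integer in $[-6,2]$ with the appropriate residue; if there is none, we output $(0,0)$. The output is always a certificate, but it may be invalid.

Call $p$ *unlucky* if $P$ divides a nonzero number $S_p(i)-\sigma$ with $0\le i\le I$ and $-6\le\sigma\le2$. Only an unlucky entry can receive an invalid certificate. There are $O(\lambda)$ such numbers, each with $O(\lambda)$ prime factors, and there are $\Omega(k^4/\log k)$ choices of $P$. Hence, for data chosen independently of $P$,
$$\Pr[p\text{ is unlucky}]\le k^{-3}. \tag{4}$$
Since $k=s^{o(1)}$, a task may still contain many unlucky entries, and we must check the certificates.

### 3.2. Tables

Choose $K$ independent uniform integers in $[0,s^\kappa)$, where $\kappa$ is an integer constant fixed later. For a column $y$, let $r(y)$ be the one corresponding to the index of $y$ in its block.

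Suppose that each entry $p$ of a packet has been assigned a scale $i_p$, and let $y_p$ be its column. The *descriptor* of the packet lists these scales and the indices of these columns in their block. It has $O(gd)$ bits. For $j=1,\dots,4$, the $j$th *response* consists of the residues $\lfloor w_j(p)/2^{i_p}\rfloor\bmod P$, packed into one word, and the short integer
$$\sum_p r(y_p)\,\lfloor w_j(p)/2^{i_p}\rfloor,$$
which we call its *checksum*.

The first three responses are read from tables in constant time.

1. Each packet has a table for $w_1$, indexed by the scales alone. As $I=O(\lambda)$, it is built in $O(2^{3g\mu})$ time. It remains usable until a base in the packet changes.
2. Each row of the task has a table for $w_2$, indexed by descriptors. It is built in time $2^{O(gd)}\le s/(tg)$, so these tables cost $O(\Lambda)$ per marking step.
3. Each block has a table for $w_3$, indexed by descriptors. This table also returns the class numbers of the columns concerned. We regard these tables as part of the snapshot, which therefore takes $st\,2^{O(gd)}=sk^{o(1)}$ time to construct.

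Given the residues of the fourth response, one step of the binary search now takes constant time for an entire packet. Entries whose search has finished simply repeat a scale.

**Lemma 2.** *A marking step for a row task, with data independent of $P$ and $r$, can be performed in expected time $O(\mu\Lambda)$ with error probability $O(s^{1-\kappa})$.*

**Proof.** The fourth response depends only on the descriptor and on the class numbers of the packet's columns. We tabulate it in time $k^{O(g)}\le\Lambda$. The binary search then gives every entry a certificate $(i_p,\sigma_p)$ in $O(\mu\Lambda)$ total time.

For each packet, add the four checksums and subtract $\sum_p r(y_p)\sigma_p$, which is obtained from one more table. The result is
$$\sum_p r(y_p)\,\bigl(S_p(i_p)-\sigma_p\bigr).$$
If it is zero, use the certificates. Otherwise, compare the packet's entries with their thresholds directly, in $O(g)$ time. The latter happens only if the packet has an unlucky entry, so by (4) it costs $O(1)$ expected time per packet.

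The certificates do not depend on $r$, and the entries of a packet lie in distinct columns of one block. If one certificate is invalid, the displayed sum is therefore zero with probability at most $s^{-\kappa}$. There are $O(s)$ packets. ∎

## 4. BATCHES OF CLUSTERS

A batch task has too many thresholds to tabulate. Moreover, the entries of a packet may lie in $g$ unrelated cells, and we cannot afford even to read the $g$ thresholds. Instead, we transport the scales to the cells and the residues back to the packets. Checksums are too long to transport in this way and will need a separate argument.

A *packed list* stores records consecutively, $\lfloor\lambda/4\rfloor$ bits to a word. By table lookup, we can fill in a field of $M$ records with a constant, split them stably according to one bit, or merge two sorted lists of total length $M$, in time $O(1+M\log k/\lambda)$. For merging, a table takes the next wordful of records from each list, and returns the smallest wordful and the number of records consumed from each.

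Repeating these operations along a binary tree, we can distribute a list stably into $H=2^{O(d)}$ lists, or merge $H$ sorted lists. By (2), either takes time
$$O(H+Md\log k/\lambda)=O(H+M/g). \tag{5}$$

**Lemma 3.** *A marking step for a batch task, with data independent of $P$ and $r$, can be performed in expected time $O(\mu\Lambda)$ with error probability $O(s^{1-\kappa})$.*

**Proof.** Name each row of the task by a pair $(X,u)$, where $X\in\{0,\dots,k-1\}$ identifies its cluster and $u$ is its index in the cluster. The record of an entry holds $X$, $u$, the index of its column in its block, the index of its column in its cluster, a scale, and a residue.

*Finding certificates.* Given scales for all entries, proceed as follows.

1. Go through the rows in order, appending the records of each packet to a list for its block.
2. Distribute each block's list into one list per column. In each of these, fill in the index of the column in its cluster.
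3. For each column cluster, merge the lists of its columns, ordering records by $X$, then $u$, then the index of the column in the cluster.

By (5), this takes $O(st+\Lambda)=O(\Lambda)$ time. The records of each cell are now consecutive. Divide them into as few *runs* of at most $g$ records as possible. There are $O(\Lambda)$ runs, and each is extracted in constant time.

All entries of a run have the same nonnegative short integer $w_4$. Write it as a sum of $O(1)$ pieces, each retaining one range of at most $\lambda/4$ bits. Then $\lfloor w_4/2^i\rfloor$ is the sum of the corresponding quantities for the pieces. A table indexed by a piece and the run's scales therefore gives all of the run's residues in constant time.

We return the records to their original order by distributing them into columns and merging within blocks. Each packet then collects its residues. Thus, each step of the binary search takes $O(\Lambda)$ time, and all certificates are found in $O(\mu\Lambda)$ time.

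*The tests.* Let $e(X,u,y)=S_p(i_p)-\sigma_p$ if there is an entry $p$ in row $(X,u)$ and column $y$, and let $e(X,u,y)=0$ otherwise. Identify the $k$ values of $X$ with the points of a grid of side $R$ and dimension $2\mu$. A *rod* is a set of $R$ grid points that agree in all coordinates but one. There are $2\mu k/R$ rods, and each point lies on $2\mu$ of them. For each block $B$, index $u$, and rod $\rho$, define
$$F(B,u,\rho)=\sum_{y\in B}r(y)\sum_{X\in\rho}e(X,u,y).$$
There are $O(\Lambda)$ of these sums.

We also sample each entry independently with probability $1/g$ and check its certificate directly, in $O(\Lambda)$ expected total time. We *reject* a block if one of its sums $F$ is nonzero or one of its sampled certificates is invalid. In a rejected block, all entries of the task are compared directly with their thresholds. In other blocks, we use the certificates.

*Computing the sums.* The contribution of $w_1$, $w_2$, $w_3$, and $\sigma$ from one packet is found in constant time, as in Lemma 2. It belongs to $2\mu$ of the sums. These contributions take $O(\mu\Lambda)$ time in all.

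For $w_4$, transport the scales of the certificates to the runs. The *pattern* of a run is the sequence of triples giving, for each entry, the row index $u$, the index of the column in its cluster, and the scale. There are $Q=2^{O(gd)}$ possible patterns, where the implied constant does not depend on $C$. We choose $C$ so that $R\ge Q\lambda^3$. Keep an accumulator for each combination of a column cluster, a rod, and a pattern. The number of accumulators is
$$O\!\left(\frac{s}{\sqrt g}\cdot\frac{2\mu k}{R}\cdot Q\right)=O(\mu\Lambda/\lambda^3).$$

For each run, divide the binary representation of $w_4$ into segments by cutting immediately below bit $i$, for each positive scale $i$ in the run. Insert $\log_2R$ zero bits at each cut. The resulting *stretched* number has $O(\lambda+g\log R)=O(\lambda)$ bits. Stretching only relocates bits, so it too can be done piece by piece, by table lookup, in constant time. Add the stretched number to the $2\mu$ accumulators belonging to the run's column cluster, the rods through its $X$, and its pattern.

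Different runs of one cell have different patterns, so an accumulator receives at most $R$ summands. All of them are cut in the same places, and the inserted zeros prevent carries from one segment to the next. The accumulator therefore determines the sum of each segment separately. For each scale $i$ in its pattern, it determines the sum of $\lfloor w_4/2^i\rfloor$ over the runs added to it.

For each triple of the pattern, let $u$ be its row index, $y$ its column, and $i$ its scale. Multiply the sum for scale $i$ by $r(y)$ and add it to $F(B,u,\rho)$, where $B$ is the block of $y$ and $\rho$ is the accumulator's rod. This supplies every term involving $w_4$ exactly once. It takes $O(g^2)=O(\lambda)$ time per accumulator, and so $O(\Lambda)$ time in all.

*Expected time.* A block is rejected only if it contains an unlucky entry. It contains at most $khK\le k^2$ entries of the task, so by (4) it is rejected with probability at most $1/k$. The direct comparisons take $O(g\Lambda/k)=O(\Lambda)$ expected time.

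*Error probability.* Suppose that block $B$ contains an invalid certificate. Then the function $X\mapsto e(X,u,y)$ is not identically zero for some $u$ and some $y\in B$.

If this function has nonzero sum on a rod $\rho$, then $F(B,u,\rho)$ is a nonzero linear form in the multipliers $r$. The certificates do not depend on these multipliers, so the form vanishes with probability at most $s^{-\kappa}$.

Otherwise, the function sums to zero on every rod. A nonzero function with this property on a grid of dimension $j$ is nonzero at $2^j$ or more points. Indeed, the rod in the last direction through a nonzero point contains a second nonzero point, and induction applies to the two slices containing these points. Thus, $B$ contains at least $2^{2\mu}\ge\lambda^2$ invalid certificates. By (1), the sample misses all of them with probability at most
$$e^{-\lambda^2/g}\le e^{-\lambda^{3/2}}\le s^{-\kappa}.$$
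There are at most $s$ blocks, so the lemma follows. ∎

## 5. DELAYED UPDATES

We first turn comparisons with thresholds into minima.

**Lemma 4.** *A least entry in every nonempty cell of a task can be found by $O(\mu)$ correct marking steps and $O(\mu\Lambda)$ additional expected time.*

**Proof.** Start with all thresholds equal to $W$. For $j=0,1,\dots,\log_2g$, perform a marking step and sample each marked entry with probability $2^j/g$. Evaluate the sampled entries directly. Lower each cell's threshold to the least value found in it, remembering the entry. The last round evaluates all marked entries, so it finds the minima.

Round $0$ evaluates $O(\Lambda)$ entries in expectation. After round $j$, the entries below a cell's threshold are marked entries that precede the first sampled one in order of value. Their expected number is at most $g/2^j$. Round $j+1$ therefore evaluates at most two entries per cell in expectation. ∎

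We now maintain a matrix of spread $t$. In addition to the three usual operations, we allow the base of an entry to be changed. We keep the structures of Section 3 for both the matrix and its transpose, so that tasks may consist of either rows or columns. Both lists are stored in balanced trees, which support moves, shifts, and the computation of a line's rank or current weight in $O(\lambda)$ time. A sorted array lets us find the entry in a given position in $O(\lambda)$ time.

Time is divided into *epochs* of $k$ operations. At the start of an epoch, we have a snapshot of the current weights, in which each class has at most $\lceil st/k^4\rceil$ lines. We also have the contraction $\mathcal C$ by the clusters, stored as in Lemma 1(a). All clusters and classes are initially *closed*.

A cluster or class becomes *open* when an operation cuts it in its interior or changes the base of one of its entries. Thus, a closed cluster or class is still an interval, and all its weights have changed by the same amount since the snapshot.

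When a cluster opens, we delete it from $\mathcal C$. For each of its lines, we solve a row task (or its transpose) and record a least entry in each class of the other list. Such an entry remains least as long as its class is closed. Open clusters are split at all subsequent cuts, as well as the first, but are not yet merged. Moves and shifts are applied in $\mathcal C$ to the closed clusters that they affect.

A query compares the current values of three sets of entries:

1. the least entry of $\mathcal C$;
2. the entries recorded for a line of an open cluster and a closed class;
3. all entries common to a line of an open cluster and a line of an open class.

If both clusters of an entry are closed, it is accounted for by the first set. Otherwise, it lies in a line of an open cluster, and the class of its other line determines whether it is accounted for by the second set or the third. Hence, the query finds a least entry.

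At the end of the epoch, we restore both partitions by $O(k)$ merges and delete from $\mathcal C$ any closed cluster that took part in a merge. We then take a new snapshot. Only $O(k)$ clusters are missing from $\mathcal C$. We compute their entries by $O(1)$ batch tasks and insert them.

**Lemma 5.** *Assume (1), and fix $\gamma>0$. A list matrix of spread $t$ with short bases and weights can be preprocessed in $O(s^2\,2^{3g\mu})$ time so that any $q\le s^2$ moves, shifts, base changes, and queries take expected time $O(qs\mu^2/\sqrt g)$. With probability at least $1-s^{-\gamma}$, all answers are correct. The operations may depend on earlier answers.*

**Proof.** The packet tables dominate the preprocessing; the initial contraction is computed directly.

Each operation opens $O(1)$ clusters. By Lemmas 2 and 4, opening a cluster takes expected time
$$O\!\left(h\cdot\mu^2\frac{s}{tg}\right)=O(s\mu^2/\sqrt g).$$
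The affected interval of $\mathcal C$ is located by binary search on ranks, and $\mathcal C$ is updated in $O(s/\sqrt g)$ time.

In a query, the second set has $O(kh\cdot k^4)=s^{o(1)}$ entries. The third set is found by examining $O(kh)\cdot O(k\cdot st/k^4)$ positions, at a cost of $O(\lambda)$ each. By (2), this is $O(s/k)$ time.

At the end of an epoch, the snapshot takes $sk^{o(1)}$ time. By Lemmas 1, 3, and 4, the batch tasks and insertions take expected time $O(ks\mu^2/\sqrt g)$. We charge both costs to the $k$ operations of the epoch.

It remains to justify the independence assumed in Lemmas 2 and 3. Consider an ideal execution that uses the same random choices in Lemma 4, but in which every marking step is correct. The inputs to its marking steps do not depend on $P$, $r$, or the samples in Lemma 3, even if operations depend on earlier answers. The two lemmas apply to these inputs, and the real execution agrees with the ideal one until the first marking error.

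There are $O(s^3)$ marking steps, so an error occurs with probability $O(s^{4-\kappa})$. An error affects only which entries are recorded as least, and the total time is $O(s^4)$ in any event. Taking $\kappa=\lceil\gamma\rceil+8$ gives the stated probability, and makes the contribution of errors to the expected time $O(1)$. ∎

A simple list matrix has too many lines for Lemma 5. We contract it first, into intervals small enough that most of them survive until the packet tables have been paid for.

**Lemma 6.** *Fix $\gamma>0$. In a simple list matrix with at most $s^2$ entries and short bases and weights, any $q$ moves, shifts, and queries can be performed in expected time*
$$s^{2+o(1)}+O(qs\mu^3/\lambda^{1/8}).$$
*Each answer is correct with probability at least $1-s^{-\gamma}$. The operations may depend on earlier answers.*

**Proof.** Let $g$ be the largest power of four with $36g^4\mu^3\le\lambda$, and let $t=2^{5g\mu}$. Then $d\le6g\mu$, so (1) holds. Keep the original lists in balanced trees. Work in *phases* of $st/g$ operations, with fresh random choices in each phase.

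At the start of a phase, divide each list into at most $st$ intervals of at most $s/t$ lines, called *atoms*. The contraction by the atoms has spread $t$, and we store it as in Lemma 5. This takes $O(s^2\,2^{3g\mu})$ time. For the first phase, that is $s^{2+o(1)}$. For each later phase, it is $O(s/g)$ per operation of the preceding phase.

An atom is *live* until an operation cuts it in its interior. Just before this happens, we *retire* it: we add a large penalty to its weight in the contraction, and put its original entries in a side structure, unless they are already there. Retired atoms stay in the contracted lists as dummies.

To apply a move or shift to the contraction, use the interval from the first to the last live atom affected, if there is any. A moved interval is placed after the live atom that is to precede it, or at the front if there is none. These atoms are found in $O(\lambda)$ time by flagging the first line of each live atom in the balanced trees.

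Live atoms thus keep their correct order and weights. Dummies may receive meaningless shifts, but there are at most $s^2$ of these and each is short. A short penalty therefore suffices to keep their entries above all entries between live atoms. Consequently, a query is answered by comparing the true values of the entries reported by the contraction and by the side structure.

The side structure receives at most $3s/t$ entries per operation, and so at most $3s^2/g$ in a phase. Following [7], we divide these into sets whose sizes are distinct powers of two, and store each set as in Lemma 1(b). When two sets of equal size are united, we rebuild their structure from the current ranks and weights. Each entry takes part in $O(\lambda)$ rebuildings at a cost of $O(\lambda)$ each. This gives $O(\lambda^2s/t)=O(s/g)$ amortized time per operation.

Every operation is applied to every set. Keeping the sublists in balanced trees, we locate all the relevant intervals in $O(\lambda^3)$ time. The operations themselves take time proportional to the sum of the square roots of the set sizes, which is $O(s/\sqrt g)$.

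The expected amortized time is therefore $O(s\mu^2/\sqrt g)$. Since $g=\Theta((\lambda/\mu^3)^{1/4})$, this is $O(s\mu^{19/8}/\lambda^{1/8})$. The error bound follows by applying Lemma 5 to each phase, conditioned on the state at its start. ∎

## 6. DANTZIG'S RULE

We represent the basis tree by an Euler tour, as in [20]. The tour contains two copies of each tree arc and one *marker* for each vertex, placed at one of the visits to that vertex. The marker of the root comes first. We keep the tour in a balanced tree, so that the nearest marker on either side of any position can be found in logarithmic time.

Suppose that an arc $f$ leaves the tree and an arc joining $u$ and $v$ enters, where $v$ is in the subtree below $f$. That subtree occupies the interval between the two copies of $f$. We rotate the interval so that it begins with the marker of $v$. We then place it, enclosed by two copies of the entering arc, directly after the marker of $u$. The sequence of markers thus undergoes two moves. The potentials $\pi$ change by a common amount on this interval and are unchanged elsewhere. They remain polynomially bounded, since they are costs of tree paths.

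Now form a simple list matrix with a row, a column, and an entry for each residual arc. Rows are grouped by tail and columns by head, with the groups in marker order. For a residual arc from $u$ to $v$, the base is its cost, the row weight is $\pi(u)$, and the column weight is $-\pi(v)$. If the arc is unavailable, we add to its row weight a short penalty exceeding twice the absolute value of any possible reduced cost. Unless the basis is optimal, a least entry is then an entering arc for Dantzig's rule.

**Theorem 1.** *Fix $\gamma>0$, and consider a network with $m$ arcs and integer costs of absolute value $m^{O(1)}$. On a randomized word RAM, starting from any feasible basis, the first $q$ pivots of the network simplex algorithm can be selected and performed in expected time*
$$m^{1+o(1)}+O\!\left(q\cdot\frac{\sqrt m\,(\log\log m)^3}{\log^{1/8}m}\right),$$
*in such a way that each pivot obeys Dantzig's rule with probability at least $1-m^{-\gamma}$. Every pivot is legal, and optimality is declared only for an optimal basis.*

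**Proof.** Let $s$ be the least power of two with $s^2\ge2m$. Apply Lemma 6 to the matrix just described, with error probability at most $m^{-\gamma-2}$ per query.

To select a pivot, make one query and check in $O(\log m)$ time that the reported arc is available and has negative reduced cost. If no such arc is reported, examine all arcs in $O(m\log m)$ time. This either proves optimality or finds a pivot obeying Dantzig's rule. Apart from the last step, it happens only after an incorrect answer, so its expected cost is within the stated bound.

The blocking arc is found and the flow is updated with dynamic trees in $O(\log m)$ time, as in [11]. The change to the tree requires one shift and two moves in each list. The availability of $O(1)$ residual arcs changes, and each such change is a shift of a single row. A pivot therefore needs $O(1)$ operations of Lemma 6. ∎

In particular, for any fixed polynomial bound on $q$, the entire sequence of pivots obeys Dantzig's rule with high probability.

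In a dense network, the vertices can serve as atoms that are never cut. This permits a larger value of $g$.

**Theorem 2.** *For an $n$-vertex network without parallel arcs and with integer costs of absolute value $n^{O(1)}$, the guarantees of Theorem 1 can also be obtained in expected time*
$$n^{2+o(1)}+O\!\left(q\cdot\frac{n(\log\log n)^3}{\log^{1/4}n}\right).$$

**Proof.** Give each vertex $v$ one row of weight $\pi(v)$ and one column of weight $-\pi(v)$, in marker order. The entry in position $(u,v)$ has as its base the least cost of an available residual arc from $u$ to $v$, or a large short penalty if there is none. There are at most two arcs to consider. A pivot causes $O(1)$ moves, shifts, and base changes.

Let $s$ be the least power of two with $s\ge n$. The matrix has spread $t=1$, so $d=\mu$. Take $g$ to be the largest power of four with $g^2\mu^3\le\lambda$. Lemma 5 gives preprocessing time $n^{2+o(1)}$ and expected amortized time $O(s\mu^{11/4}/\lambda^{1/4})$ per operation. Rebuilding with fresh random choices after every $s^2$ operations adds $s^{o(1)}$ per operation. The rest of the proof is as before. ∎

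## 7. DUAL NETWORK SIMPLEX

In a dual pivot, the leaving arc is given. Its removal divides the vertices into two sets, and the sign of its infeasibility determines a direction between them. The entering arc is an available residual arc of least reduced cost among those crossing in that direction. Eppstein [11] executes such a pivot in $O(\sqrt m)$ time.

**Theorem 3.** *Under the assumptions on the network and the machine in Theorem 1 or Theorem 2, $q$ dual network simplex pivots with given leaving arcs can be executed within the corresponding expected time bound. For any fixed $\gamma>0$, each entering arc is chosen correctly with probability at least $1-m^{-\gamma}$.*

**Proof.** Use the same list matrices. Suppose that the entering arc must lead out of the vertex set $A$. Both $A$ and its complement occupy at most two intervals of markers. Add a large short penalty to the rows belonging to vertices outside $A$ and to the columns belonging to vertices in $A$. Make one query, and then remove the penalties.

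If no available arc leading out of $A$ is reported, examine all arcs directly. This happens only after an incorrect answer, or when there is no entering arc and the algorithm stops. The flow, the tour, and the list matrix are updated as in Section 6. Each pivot again uses $O(1)$ list matrix operations. ∎

Unlike an error in the primal algorithm, an incorrect choice here may destroy dual feasibility. For polynomially many pivots, the probability that this ever happens can be made smaller than any fixed inverse polynomial.

## Notes

1. A polynomial saving for list matrix operations would have strong consequences. In an $n\times n$ list matrix, $n$ shifts load an arbitrary vector into the column weights, and $O(1)$ operations per row then read off its min-plus product with the matrix. Time $O(n^{1-\varepsilon})$ per operation, after polynomial preprocessing, would therefore refute the online matrix-vector conjecture [15]. This observation concerns the data structure problem; we prove no lower bound for the simplex algorithm itself.
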